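\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\md}{\mathfrak D}
\newcommand{\mk}{\mathcal K}
\newcommand{\rank}{\mathrm{Rank}}
\newcommand{\score}{\mathrm{Score}}

\title{Serial Dictatorships Have Optimal Worst-Case Ranks Among Strategy-Proof, Non-Bossy Mechanisms\\ in Basic Categorized Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a basic categorized domain, each of $n$ agents receives one item from each of $p$ categories of $n$ items, and may rank the $n^p$ bundles in any strict order. Mackin and Xia showed that strategy-proofness, non-bossiness, and category-wise neutrality force a serial dictatorship. We ask whether giving up neutrality buys better worst-case ranks, and prove that it does not. For every deterministic, strategy-proof, and non-bossy mechanism, there are a profile and a numbering of the agents such that, for all $k$ simultaneously, agent $k$ receives one of her $k^p$ least preferred bundles. This is exactly the worst case of a serial dictatorship.

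Hence, within this class, serial dictatorships optimize the worst case of every symmetric monotone function of the ranks, and they are the only mechanisms whose individual rank guarantees are undominated. The results extend to arbitrary category sizes with common quotas, and the main bound also extends to a single category with arbitrary quotas. The proof evaluates the mechanism at signed mixtures of preferences that are built by polynomial interpolation.
\end{abstract}

\section{Introduction}
A department has $10$ offices and $10$ teaching slots to hand out to $10$ instructors. Each instructor ranks the $100$ (office, slot) pairs, and which office she wants may depend on when she teaches. If the instructors choose pairs one after another, then they face $100,81,\ldots,4,1$ options. In the worst case they receive the pairs that they rank
\[
1,\ 20,\ 37,\ 52,\ 65,\ 76,\ 85,\ 92,\ 97,\ 100 .
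\]
Half of them land in the bottom quarter of their lists, and the average rank is $62.5$. A chair who knew the true rankings could always achieve an average of at most $50.5$. Can a better mechanism recover some of the difference without inviting manipulation?

This is a {\em basic categorized domain allocation problem (basic CDAP)} in the sense of Mackin and Xia~\cite{MX}, and the procedure above is a {\em serial dictatorship}. Two of their results suggest the question. First, with at least two categories, serial dictatorships are the only strategy-proof, non-bossy, and category-wise neutral mechanisms. Second, serial dictatorships have the best worst-case utilitarian rank among their {\em categorial sequential allocation mechanisms (CSAMs)} with optimistic or pessimistic agents. A designer who cares about ranks, however, need not use a CSAM or treat the items symmetrically. She might reserve items for the late choosers, offer trades from a default allocation, or hold a vote between two allocations. We therefore ask: {\em which worst-case ranks are possible under strategy-proofness and non-bossiness alone?}

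There are two obstacles to an answer.

$\bullet$ {\em No classification is available.} The characterizations that we know of for three or more agents assume neutrality or some form of efficiency or full range. The mechanisms just mentioned can violate all of these.

$\bullet$ {\em No single profile is bad for all mechanisms.} With one category, identical rankings force the ranks $1,\ldots,n$. With $p\geq2$ categories and $n\geq 3$ agents, every profile admits an allocation whose total rank beats the worst case of a serial dictatorship, and the constant mechanism that selects this allocation satisfies both axioms.

\vspace{2mm}
\noindent{\bf Our Contributions.} We answer the question for deterministic mechanisms and unrestricted strict preferences. Theorem~\ref{thm:main} states that every strategy-proof and non-bossy mechanism has a profile at which {\em all} agents do at most as well as in the worst case of some serial dictatorship. It covers all basic CDAPs. More generally, it covers categories of any sizes when the agents have the same quotas, and a single category with any quotas.

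Two consequences follow within this class of mechanisms. With common quotas, serial dictatorships are worst-case optimal for every symmetric monotone function of the ranks, including the sum and every order statistic (Corollary~\ref{cor:welfare}). So there is no trade-off between worst-case efficiency and worst-case fairness. Moreover, category-wise neutrality in the characterization of~\cite{MX} can be replaced by a condition on ranks: the agents' individual guarantees are undominated (Theorem~\ref{thm:char}).

Our main tool is a {\em product formula} (Lemma~\ref{lem:product}) that every strategy-proof and non-bossy mechanism satisfies. It allows us to prescribe signed ``choice probabilities'' for each agent separately on each set of bundles. We choose them so that the outcomes violating the theorem have total weight $0$, while all outcomes together have total weight $1$.

\vspace{2mm}
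\noindent{\bf Related Work and Discussions.} For strict preferences, strategy-proofness and non-bossiness together are equivalent to group strategy-proofness~\cite{Papai00}. When agents receive several items, adding efficiency or full range leads to sequential dictatorships in a number of models~\cite{Papai01,Hatfield,MT,RA}. Adding neutrality leads to serial mechanisms~\cite{Svensson,MX,BM}. Amanatidis et al.~\cite{ABCM} need neither assumption, but they treat two additive agents who share all the items.

Besides~\cite{MX}, the closest work is by Babaioff and Manaker Morag~\cite{BM}. They characterize strategy-proof, non-bossy, and neutral mechanisms without assuming efficiency, derive limits on fairness, and ask for such limits for more than two agents without neutrality. We give an exact limit of this kind for unrestricted preferences with quotas. We do not address their additive setting. Worst-case rank guarantees for public decisions are studied in~\cite{BHM}, where strategy-proofness is not required.

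Several ingredients of our proof are known. Lemma~\ref{lem:mono} is standard~\cite{Svensson,MX}. Lemma~\ref{lem:signed} is a linear-algebra form of a result of Dogan and Yildiz~\cite{DY}, that arbitrary random choice can be represented by orderings with signed weights. M\"obius inversion over contour sets is familiar from random utility theory~\cite{Falmagne}, and signed sums over profiles from the study of budget balance~\cite{Walker}. The independence argument in Lemma~\ref{lem:poly} resembles the polynomial proof of Bollob\'as's set-pair theorem (see~\cite{BF}). To our knowledge, the product formula and the cancellation argument in Lemma~\ref{lem:core} are new. We prove all the lemmas below.

\section{Categorized Domains with Quotas}

\begin{dfn}
A {\em CDAP with quotas} has agents $1,\ldots,n$ and a finite set $D$ of items, partitioned into categories $D_1,\ldots,D_p$ of sizes $m_1,\ldots,m_p$. Agent $j$ has an integer quota $q_{j,i}\geq1$ in category $i$, where $\sum_j q_{j,i}\leq m_i$. A {\em bundle} for $j$ is a set containing exactly $q_{j,i}$ items from each $D_i$, and $\md_j$ is the set of her bundles. An {\em allocation} $A$ assigns pairwise disjoint bundles $A(j)\in\md_j$ to the agents. The problem is {\em basic} if $m_i=n$ and $q_{j,i}=1$ for all $i$ and $j$.
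\end{dfn}

A {\em profile} $P=(R_1,\ldots,R_n)$ consists of an arbitrary linear order $R_j$ over $\md_j$ for each agent. A {\em mechanism} $f$ maps each profile to an allocation, and $f^j(P)$ is the bundle of agent $j$. In particular, mechanisms are deterministic. Let $L(R_j,x)$ consist of $x$ and all bundles below $x$ in $R_j$. The top bundle has rank $1$, but it is often easier to count from the bottom, so we define
\[
\score(R_j,x)=|L(R_j,x)|=|\md_j|+1-\rank(R_j,x).
\]
We use two axioms, each required for all $P$, $j$, and $R_j'$.

$\bullet$ {\em Strategy-proofness:} $f^j(R_j',R_{-j})\in L(R_j,f^j(P))$.

$\bullet$ {\em Non-bossiness:} if $f^j(R_j',R_{-j})=f^j(P)$, then $f(R_j',R_{-j})=f(P)$.

For a set $J$ of agents and $j\in J$, let
\[
h_i(J)=m_i-\sum_{j'\in J}q_{j',i},
\qquad
s(j,J)=\prod_{i=1}^p\binom{h_i(J)+q_{j,i}}{q_{j,i}}.
\]
Thus $h_i(J)$ is the number of items in $D_i$ that do not go to $J$, and $s(j,J)$ is the number of bundles left for $j$ once the other members of $J$ have been served.

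The {\em serial dictatorship} with order $\mk=[j_1\rhd\cdots\rhd j_n]$ gives each agent in turn her best remaining bundle. It satisfies both axioms. Agent $j_k$ chooses among
\[
s^{\mk}_{j_k}=s(j_k,\{j_1,\ldots,j_k\})
\]
bundles, so her score is at least $s^{\mk}_{j_k}$. Equality holds for all agents at once if each of them ranks the bundles remaining at her turn below all other bundles. In a basic CDAP these scores are $n^p,(n-1)^p,\ldots,1$.

\begin{ex}\label{ex:trade}
Consider the basic CDAP with $n=p=2$, and write a bundle by listing its item in each category. Let $A=(11,22)$ and $A'=(12,21)$. The mechanism selects $A$ if both agents prefer their bundles in $A$ to those in $A'$, and selects $A'$ otherwise. It satisfies both axioms, but it is neither category-wise neutral nor Pareto optimal.\hfill$\Box$
\end{ex}

\section{Rank Efficiency of Strategy-Proof and Non-Bossy Mechanisms}

\begin{thm}\label{thm:main}
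Consider a CDAP with quotas in which {\rm(a)} all agents have the same quotas, or {\rm(b)} there is only one category. For every strategy-proof and non-bossy mechanism $f$, there exist a profile $P$ and an order $\mk$ over the agents such that
\[
\score(R_j,f^j(P))\leq s_j^{\mk}\qquad\text{for all }j\leq n .
\]
In particular, in a basic CDAP the agents can be numbered so that, at $P$, each agent $k$ receives one of her $k^p$ least preferred bundles.
\end{thm}

\noindent{\bf Proof.} Fix $f$. We use five lemmas. The first three derive the product formula from the axioms. Lemma~\ref{lem:core} is the main step, and Lemma~\ref{lem:poly} turns its conclusion into a bound on scores.

The first lemma says that the outcome is unchanged when the sets of bundles below the assigned ones grow.

\begin{lem}\label{lem:mono}
If $f(P)=A$ and $L(R_j,A(j))\subseteq L(R_j',A(j))$ for all $j$, then $f(R_1',\ldots,R_n')=A$.
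\end{lem}
\begin{proof}
Change only the report of $j$, and let $x$ be her new bundle. Strategy-proofness at $R_j$ gives $x\in L(R_j,A(j))\subseteq L(R_j',A(j))$. Strategy-proofness at $R_j'$ gives $A(j)\in L(R_j',x)$. Hence $x=A(j)$, and by non-bossiness the allocation is still $A$. Repeat this for each agent.
\end{proof}

A {\em menu} for agent $j$ is any nonempty set $M\subseteq\md_j$. A {\em table of mass $b$} for $j$ specifies a real number $\nu(x\mid M)$ for every menu $M$ and every $x\in M$, such that
\[
\sum_{x\in M}\nu(x\mid M)=b\qquad\text{for every menu }M.
\]
Entries may be negative, and no other relation between different menus is required. The tables form a vector space on which mass is a linear function. A linear order $R$ defines a table $\nu_R$ of mass $1$: the entry $\nu_R(x\mid M)$ is $1$ if $x$ is the best bundle of $M$ under $R$, and is $0$ otherwise.

\begin{lem}\label{lem:signed}
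Every table is a linear combination of the tables $\nu_R$.
\end{lem}
\begin{proof}
For distinct $x,x'\in M$, let $e_{M,x,x'}$ be the table with entry $1$ at $(x\mid M)$, entry $-1$ at $(x'\mid M)$, and $0$ elsewhere. These tables span the tables of mass $0$. Let $R$ rank the bundles outside $M$ first, then $x$, then $x'$, and then the rest of $M$. Let $R'$ be obtained by swapping $x$ and $x'$. Then
\[
\nu_R-\nu_{R'}=\sum_{M':\,\{x,x'\}\subseteq M'\subseteq M}e_{M',x,x'} .
\]
By induction on $|M|$, each $e_{M,x,x'}$ is in the required span. Finally, a table of mass $b$ differs from $b\nu_R$ by a table of mass $0$.
\end{proof}

Let $A$ be an allocation and let $\vec M=(M_1,\ldots,M_n)$ be menus with $A(j)\in M_j$ for all $j$. We call $(A,\vec M)$ a {\em certificate} if there is a profile $P$ with $f(P)=A$ and $L(R_j,A(j))=M_j$ for all $j$. At this profile, agent $j$ has score $|M_j|$. Our task is therefore to find a certificate with small menus.

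\begin{lem}[Product formula]\label{lem:product}
There are integers $c(A,\vec M)$, one for each certificate, such that for all tables $\nu_1,\ldots,\nu_n$ for the $n$ agents, with masses $b_1,\ldots,b_n$,
\begin{equation}\label{eq:product}
\sum_{\text{certificates }(A,\vec M)}c(A,\vec M)\prod_{j=1}^n\nu_j(A(j)\mid M_j)=\prod_{j=1}^n b_j .
\end{equation}
\end{lem}
\begin{proof}
Fix $A$, and order the menu vectors $\vec M$ with $A(j)\in M_j$ for all $j$ by componentwise inclusion. Each of them equals $(L(R_j,A(j)))_{j\leq n}$ for some profile. Let $F_A(\vec M)$ be $1$ if $(A,\vec M)$ is a certificate, and $0$ otherwise. By Lemma~\ref{lem:mono}, $F_A$ is nondecreasing, and for every profile $P$,
\[
\mathbf 1[f(P)=A]=F_A\big(L(R_1,A(1)),\ldots,L(R_n,A(n))\big).
\]
M\"obius inversion gives integers $c(A,\vec M)$ with $F_A(\vec M')=\sum_{\vec M\subseteq\vec M'}c(A,\vec M)$ for all $\vec M'$. If $F_A(\vec M)=0$, then $F_A$ also vanishes below $\vec M$, so $c(A,\vec M)=0$. Thus only certificates have nonzero coefficients.

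Since $M_j\subseteq L(R_j,A(j))$ exactly when $\nu_{R_j}(A(j)\mid M_j)=1$, we obtain
\[
\mathbf 1[f(P)=A]=\sum_{\vec M}c(A,\vec M)\prod_{j=1}^n\nu_{R_j}(A(j)\mid M_j).
\]
Summing over $A$ proves~\eqref{eq:product} for the tables $\nu_{R_1},\ldots,\nu_{R_n}$. Both sides of~\eqref{eq:product} are linear in each $\nu_j$, so Lemma~\ref{lem:signed} extends it to all tables.
\end{proof}

\begin{ex}
In Example~\ref{ex:trade}, put $a_j=\nu_j(A(j)\mid\{A(j),A'(j)\})$. Then~\eqref{eq:product} reads
\[
a_1a_2+(b_1-a_1)b_2+b_1(b_2-a_2)-(b_1-a_1)(b_2-a_2)=b_1b_2 .
\]
The first term comes from $A$, and the other three come from $A'$.\hfill$\Box$
\end{ex}

We next bring in the fact that no item is allocated twice. Suppose each item $a$ is labeled by a real polynomial $\ell_a(t)$ in $t\in\mathbb R^d$, with $\ell_a(0)=1$. For $S\subseteq D$ let $\ell_S=\prod_{a\in S}\ell_a$. For a family $M$ of sets of items, let
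\[
V_M=\operatorname{span}_{\mathbb R}\{1/\ell_x: x\in M\},\qquad \rho(M)=\dim V_M .
\]
We write $A(J)=\bigcup_{j\in J}A(j)$.

\begin{lem}\label{lem:core}
For each nonempty set $J$ of agents, let $W_J$ be a finite-dimensional space of polynomials that contains $\ell_{D\setminus A(J)}$ for every allocation $A$. Suppose that $\dim W_{J'}\leq\dim W_J$ whenever $J\subseteq J'$. Then there is a certificate $(A,\vec M)$ such that every nonempty $J$ contains an agent $j$ with $\rho(M_j)\leq\dim W_J$.
\end{lem}
\begin{proof}
Call a nonempty set $J$ {\em rich} at $\vec M$ if $\rho(M_j)>\dim W_J$ for all $j\in J$. This depends only on the menus of the agents in $J$. We must find a certificate with no rich set.

\medskip
\noindent{\bf Step 1: choose interpolation points.} For a menu $M$, let $V_M^0=\{g\in V_M:g(0)=0\}$. It has dimension $\rho(M)-1$, because $1/\ell_x(0)=1$. Let $\mathcal V$ be the finite family of all spaces $V_M^0$ and $W_J$. There are points $z_1,z_2,\ldots\in\mathbb R^d$ with $\ell_D(z_r)\neq0$ for all $r$, such that
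\begin{equation}\label{eq:generic}
\text{for each $V\in\mathcal V$, the only member of $V$ that vanishes at $z_1,\ldots,z_{\dim V}$ is $0$.}
\end{equation}
To see this, choose the points one at a time. For each $V$, consider its subspace of functions that vanish at the points chosen so far. If this subspace is nonzero, pick a nonzero $g$ in it, so that $\ell_Dg$ is a nonzero polynomial. Take the next point outside the zero sets of $\ell_D$ and of these finitely many polynomials. Each of the nonzero subspaces then loses one dimension, which gives~\eqref{eq:generic}.

\medskip
\noindent{\bf Step 2: assign weights to certificates.} By~\eqref{eq:generic}, evaluation at the $\rho(M)$ points $0,z_1,\ldots,z_{\rho(M)-1}$ is an injective linear map from $V_M$ to $\mathbb R^{\rho(M)}$, and is therefore onto. So for each menu $M$ we can fix real numbers $\lambda(x\mid M)$ with
\begin{equation}\label{eq:lambda}
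\sum_{x\in M}\lambda(x\mid M)=1,
\qquad
\sum_{x\in M}\frac{\lambda(x\mid M)}{\ell_x(z_r)}=0\quad\text{for }1\leq r<\rho(M).
\end{equation}
On the menus of any one agent, $\lambda$ is a table of mass $1$. Give each certificate the weight
\[
\omega(A,\vec M)=c(A,\vec M)\prod_{j=1}^n\lambda(A(j)\mid M_j),
\]
and let the weight of a set of certificates be the sum of their weights. By Lemma~\ref{lem:product}, the set of all certificates has weight $1$.

\medskip
\noindent{\bf Step 3: cancel one rich set.} Fix $J$ and menus $(M_j^*)_{j\in J}$ that make $J$ rich. Let $\mathcal C$ be the set of certificates with $M_j=M_j^*$ for all $j\in J$. We show that $\mathcal C$ has weight $0$. Its weight is $G(0)$, where
\[
G=\sum_{(A,\vec M)\in\mathcal C}\omega(A,\vec M)\,\ell_{D\setminus A(J)}\ \in W_J .
\]
Fix $r$ with $1\leq r\leq\dim W_J$. For $j\notin J$ let $\nu_j=\lambda$. For $j\in J$ let
\[
\nu_j(x\mid M)=
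\begin{cases}
\lambda(x\mid M)/\ell_x(z_r)&\text{if }M=M_j^*,\\
0&\text{otherwise.}
\end{cases}
\]
Because $r<\rho(M_j^*)$, equation~\eqref{eq:lambda} shows that this is a table of mass $0$. The bundles of an allocation are disjoint, so $\prod_{j\in J}\ell_{A(j)}=\ell_D/\ell_{D\setminus A(J)}$. Lemma~\ref{lem:product} now gives
\[
0=\sum_{(A,\vec M)\in\mathcal C}\frac{\omega(A,\vec M)}{\prod_{j\in J}\ell_{A(j)}(z_r)}=\frac{G(z_r)}{\ell_D(z_r)} .
\]
Thus $G$ vanishes at $z_1,\ldots,z_{\dim W_J}$. By~\eqref{eq:generic} it is the zero polynomial, and so $G(0)=0$.

\medskip
\noindent{\bf Step 4: cancel all rich sets together.} Let $\mathcal B_J$ be the set of certificates at which $J$ is rich. Take nonempty sets $J_1,\ldots,J_u$, where $u\geq1$, and let $U$ be their union. If all of them are rich, then so is $U$: each $j\in U$ belongs to some $J_v$, and
\[
\rho(M_j)>\dim W_{J_v}\geq\dim W_U .
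\]
Also, whether a certificate lies in $\mathcal B_{J_1}\cap\cdots\cap\mathcal B_{J_u}$ depends only on $(M_j)_{j\in U}$. This intersection is therefore a disjoint union of sets $\mathcal C$ as in Step~3, with $U$ in place of $J$, and it has weight $0$.

By inclusion--exclusion, $\bigcup_J\mathcal B_J$ has weight $0$. Since the total weight is $1$, some certificate lies outside this union.
\end{proof}

It remains to choose the labels. This is the only place where (a) or (b) is used.

\begin{lem}\label{lem:poly}
Under {\rm(a)} or {\rm(b)}, there are labels $\ell_a$ and spaces $W_J$ satisfying the hypotheses of Lemma~\ref{lem:core} such that, for every $J$, every $j\in J$, and every menu $M\subseteq\md_j$,
\[
\rho(M)\leq\dim W_J\quad\Longrightarrow\quad|M|\leq s(j,J).
\]
\end{lem}
\begin{proof}
Assign distinct nonzero real numbers $\alpha_a$ to the items.

\medskip
\noindent{\bf Case (a).} Let $q_i$ be the common quota in category $i$. Use a block of variables $t_{i,1},\ldots,t_{i,q_i}$ for this category, and set
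\[
\ell_a(t)=1+\alpha_at_{i,1}+\alpha_a^2t_{i,2}+\cdots+\alpha_a^{q_i}t_{i,q_i}\qquad(a\in D_i).
\]
Let $W_J$ consist of the polynomials that, for every $i$, have total degree at most $h_i(J)$ in block $i$. It contains every $\ell_{D\setminus A(J)}$ and shrinks as $J$ grows. Its dimension is $\prod_i\binom{h_i(J)+q_i}{q_i}=s(j,J)$.

It suffices to show that $\rho(M)=|M|$. After multiplication by $\ell_D$, this says that the polynomials $\ell_{D\setminus x}$, for $x\in M$, are linearly independent. For a bundle $x$, define a point $t^x$ by the identities
\[
1+t^x_{i,1}\xi+\cdots+t^x_{i,q_i}\xi^{q_i}=\prod_{a\in x\cap D_i}(1-\xi/\alpha_a)\qquad(i\leq p)
\]
in the variable $\xi$. Then $\ell_a(t^x)=0$ exactly when $a\in x$. So for a bundle $x'$ we have $\ell_{D\setminus x'}(t^x)\neq0$ exactly when $x\subseteq x'$, that is, when $x=x'$. This proves independence.

\medskip
\noindent{\bf Case (b).} Use one variable, and set $\ell_a(t)=1+\alpha_at$. Let $W_J$ consist of the polynomials of degree at most $h_1(J)$. These spaces satisfy the hypotheses of Lemma~\ref{lem:core}, and $\dim W_J=h_1(J)+1$. It suffices to prove that, for all $h,q\geq0$, a family $M$ of $q$-element sets of items with $\rho(M)\leq h+1$ has at most $\binom{h+q}{q}$ members.

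We use induction on $h+q$. The case $q=0$ is immediate. If $h=0$, then $|M|\leq 1$, since the functions $1/\ell_x$ for different $x$ have different sets of poles and cannot be proportional. Now let $h,q\geq1$ and $M\neq\emptyset$, and pick an item $a$ in some member of $M$. Put
\[
M^-=\{x\in M:a\notin x\},\qquad M^+=\{x\setminus\{a\}:a\in x\in M\}.
\]
No function in $V_{M^-}$ has a pole at $-1/\alpha_a$, but some function in $V_M$ does. Hence $\rho(M^-)\leq h$. Division by $\ell_a$ embeds $V_{M^+}$ in $V_M$, so $\rho(M^+)\leq h+1$. By induction,
\[
|M|=|M^-|+|M^+|\leq\binom{h-1+q}{q}+\binom{h+q-1}{q-1}=\binom{h+q}{q}.\qedhere
\]
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. By Lemmas~\ref{lem:core} and~\ref{lem:poly}, there is a certificate $(A,\vec M)$ such that every nonempty $J$ contains an agent $j$ with $|M_j|\leq s(j,J)$. Start with $J_n=\{1,\ldots,n\}$. For $k=n,\ldots,1$, let $j_k$ be such an agent in $J_k$, and put $J_{k-1}=J_k\setminus\{j_k\}$. Then $J_k=\{j_1,\ldots,j_k\}$, so the order $\mk=[j_1\rhd\cdots\rhd j_n]$ satisfies $|M_j|\leq s_j^{\mk}$ for all $j$. By the definition of a certificate, there is a profile at which every agent $j$ has score $|M_j|$.\hfill$\blacksquare$

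\medskip
Because all the bounds hold at the same profile, they can be aggregated.

\begin{cor}\label{cor:welfare}
Suppose all agents have the same quotas, and let $\Phi:\mathbb R^n\to\mathbb R$ be symmetric and nondecreasing in each argument. Among strategy-proof and non-bossy mechanisms, every serial dictatorship minimizes
\[
\max_P\ \Phi\big(\rank(R_1,f^1(P)),\ldots,\rank(R_n,f^n(P))\big).
\]
In a basic CDAP, the best worst-case utilitarian rank (the sum of ranks) in this class is
\[
n(n^p+1)-\sum_{k=1}^nk^p,
\]
and the best worst-case value of the $k$-th largest rank is $n^p+1-k^p$.
\end{cor}
\begin{proof}
Let $N$ be the common number of bundles. The vectors $(N+1-s_j^{\mk})_{j\leq n}$ for different $\mk$ are permutations of each other, so $\Phi$ takes the same value on all of them. A serial dictatorship never exceeds this value. By Theorem~\ref{thm:main}, every mechanism in the class reaches or exceeds it at some profile.
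\end{proof}

\section{A Characterization by Rank Guarantees}

A designer may wish to promise different ranks to different agents. Define the {\em guarantee} of agent $j$ under $f$ by
\[
g_j(f)=\min_P\score(R_j,f^j(P)).
\]
Vectors are compared componentwise. We say that $f$ has {\em undominated guarantees} if no strategy-proof and non-bossy mechanism $f'$ satisfies $g(f')\geq g(f)$ and $g(f')\neq g(f)$.

\begin{thm}\label{thm:char}
Consider a CDAP with quotas in which all agents have the same quotas or there is only one category.
\begin{enumerate}
\item For a vector $\gamma$, there is a strategy-proof and non-bossy mechanism $f$ with $g(f)\geq\gamma$ if and only if $\gamma\leq s^{\mk}$ for some order $\mk$.
\item The strategy-proof and non-bossy mechanisms with undominated guarantees are exactly the serial dictatorships.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:main}, since the serial dictatorship with order $\mk$ has guarantee vector $s^{\mk}$.

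For part 2, note that $\prod_js_j^{\mk}$ is the number of allocations, whatever $\mk$ is. So $s^{\mk}\leq s^{\mk'}$ implies $s^{\mk}=s^{\mk'}$. Together with part 1, this shows that serial dictatorships have undominated guarantees.

Conversely, let $f$ satisfy both axioms and have undominated guarantees. By part 1, $g(f)=s^{\mk}$ for some $\mk=[j_1\rhd\cdots\rhd j_n]$. We show by induction on $k$ that, at every profile, $j_k$ receives the same bundle as in the serial dictatorship with order $\mk$.

Fix a profile, and let $B$ be the set of bundles for $j_k$ that are disjoint from those of $j_1,\ldots,j_{k-1}$. Then $|B|=s_{j_k}^{\mk}$. By the induction hypothesis, $B$ does not depend on the report of $j_k$, so she receives a member of $B$ whatever she reports. Let $x$ be her favorite member of $B$. Suppose she reports an order that puts $B$ at the bottom, with $x$ first within $B$. Under this order, $x$ is the only member of $B$ with score at least $|B|=g_{j_k}(f)$, so she receives $x$. By strategy-proofness she also receives $x$ when she reports truthfully.
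\end{proof}

\section{The Role of the Assumptions}

The next proposition shows that Theorem~\ref{thm:main} needs both strategy-proofness and some non-separable preferences. A ranking in a basic CDAP is {\em separable} if each category has a linear order such that replacing an item by a better one of the same category always improves a bundle.

\begin{prop}\label{prop:assumptions}
Consider a basic CDAP with $n\geq2$.
\begin{enumerate}
\item The best worst-case utilitarian rank over all mechanisms is $n(n^p+1)/2$, and a non-bossy mechanism attains it. For $n\geq3$ and $p\geq2$, it is strictly smaller than the value in Corollary~\ref{cor:welfare}.
\item If $p$ is even and only separable rankings are allowed, then some strategy-proof and non-bossy mechanism always gives every agent a score of at least $n^{p/2}$.
\end{enumerate}
\end{prop}
\begin{proof}
A uniformly random allocation gives each agent a uniformly random bundle. So at every profile, the average of the total rank over all allocations is $n(n^p+1)/2$. Let $f$ select an allocation of minimum total rank, breaking ties by a fixed order. Its total rank is at most this average. It is non-bossy, because $f(P)$ is the first allocation minimizing the other agents' total rank among those that give $f^j(P)$ to $j$.

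For the lower bound, number the items of each category $1,\ldots,n$, and let all agents rank the bundles lexicographically. The rank of $(d_1,\ldots,d_p)$ is then $1+\sum_i(d_i-1)n^{p-i}$. All allocations have the same total rank, which must equal the average. The strict comparison amounts to $\sum_{k=1}^nk^p<n(1+n^p)/2$, which follows from the strict convexity of $k^p$.

For part 2, run a separate serial dictatorship in each category, using one order in the odd categories and its reverse in the even ones. The items available to an agent do not depend on her report, and by separability she receives the best bundle made of them. The other agents are affected only by the items she takes. So both axioms hold. Each pair of categories $2i-1,2i$ offers her $k(n+1-k)\geq n$ combinations, where $k$ is her position in the order. She therefore receives the best of at least $n^{p/2}$ bundles.
\end{proof}

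\noindent{\bf Remarks.} By part 1 and Corollary~\ref{cor:welfare}, imposing the two axioms in a basic CDAP lowers the best worst-case total score from $n(n^p+1)/2$ to $\sum_kk^p$. For fixed $p$, the ratio tends to $(p+1)/2$ as $n$ grows. The uniform lottery avoids this loss in expectation, so determinism also matters.

The mechanism in part 2 is the balanced CSAM of Mackin and Xia. Their bound for strategic agents~\cite[Proposition~6]{MX} implies that its subgame-perfect outcome gives every agent a score of at least $n^{p/2}$, even for unrestricted preferences. Theorem~\ref{thm:char} shows that no strategy-proof and non-bossy direct mechanism can make the same promise.

\section{Summary and Future Work}

For unrestricted strict preferences, we determined the worst-case ranks that deterministic, strategy-proof, and non-bossy mechanisms can guarantee in categorized domains with common quotas, and in a single category with arbitrary quotas. In both settings, the best possible guarantees are those of serial dictatorships, and no other mechanism in the class attains them.

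We do not know whether the full statement of Theorem~\ref{thm:main} holds without non-bossiness, on which our derivation of the product formula relies. The case of several categories with unequal quotas is also open. Lemmas~\ref{lem:mono}--\ref{lem:core} hold there, but we have no counterpart of Lemma~\ref{lem:poly}. Finally, our proof does not give an efficient way to find the bad profile, and it would be interesting to know how many queries to the mechanism this requires.

\end{document}
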